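# First- and second-order stochastic dominance between Dirichlet laws through their Beta marginals: Theory and applications

Claude

*Autonomous unpublished manuscript*

Braouezec and Cagnol proved that Beta distributions with a common mean are ranked by second-order stochastic dominance according to their variance. We remove both the assumption of a common mean and the restriction to one dimension. For any two Dirichlet laws on a Polish space with a closed partial order, including the limiting laws of zero and infinite concentration, we give necessary and sufficient conditions for first-order and for second-order dominance. Each order holds as soon as it holds between the Beta-distributed probabilities of every closed upper set, and this reduces to explicit inequalities between the parameters. We then show that the Dirichlet laws form a lattice for second-order dominance exactly when the state space is a chain with at most two points. We apply the criteria to portfolios of several assets, to choice under smooth ambiguity, and to the interlacing of fractional order statistics.

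# 1 | INTRODUCTION

Since Rothschild and Stiglitz [1], an increase in risk has had three interchangeable descriptions: the unanimous judgment of risk-averse agents, the addition of a noise, and a family of inequalities between distribution functions. The third description is what makes the notion usable. For two real random variables with the same mean, it is even enough to check that the distribution functions cross once.

Braouezec and Cagnol [2] use this method for the Beta distribution. Their main result [2, Theorem 2] states that, for a fixed mean, second-order dominance is equivalent to having the lower variance. They also give examples showing that a higher mean with the same variance does not guarantee dominance.

A Beta random variable is a random probability on two states, a bad one and a good one. With more states it becomes a Dirichlet vector and, in general, a Dirichlet process [3]. There is then no crossing point to count, and comparing one-dimensional marginals is usually not enough. For instance, first-order dominance between Gaussian vectors requires equal covariance matrices [4], whereas dominance between their coordinates only constrains the means and the diagonal. Do Dirichlet laws hide similar joint conditions? And does the lattice structure studied in [2] survive when a third state is added?

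**Aim of the paper.** We answer both questions in the negative. Let $S$ be a Polish space of outcomes with a closed partial order, such as a finite poset or $\mathbb R^d$. Let $\mathcal D(\theta,p)$ be the Dirichlet law with mean probability $p$ and concentration $\theta\in[0,\infty]$. A decision-maker evaluates a random probability $P$ by $\mathbb E\Phi(P)$, where $\Phi$ increases when mass is moved to better outcomes. First-order dominance refers to all such $\Phi$, and second-order dominance to the concave ones.

**Contribution of the paper.** We prove that $\mathcal D(\eta,q)$ second-order dominates $\mathcal D(\theta,p)$ if and only if

$$p(U)\le q(U)\qquad\text{and}\qquad \theta p(U)\le\eta q(U)$$

for every closed upper set $U$, the second inequality being waived when $p(U)=0$ or $q(U)=1$ (Theorem 2). First-order dominance requires one more inequality of the same kind (Theorem 1). These conditions say exactly that the Beta marginals on closed upper sets are ranked, and each theorem also gives a coupling of the two random probabilities. Theorem 2 of [2] is the case of two states and $p=q$. Finally, the second-order ranking is a lattice in the Beta case and in no other non-trivial case (Theorem 3).

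**Related literature.** The comparison of two Beta densities belongs to the classical single-crossing theory; see Ali [5], Lisek [6] and, more recently, [7]. Transform orders between them are classified in [8]. We claim no novelty for the one-dimensional criterion.

In higher dimension, the closest work is that of Letac and Piccioni [9, Theorem 1.1]. They show that, for a *fixed* $p$ with a finite mean, Dirichlet means decrease in convex order as $\theta$ grows. Yu [10] proves that the value of a Dirichlet bandit is monotone in $\theta$ for fixed $p$, and in $p$ for fixed $\theta$. For a *fixed* $\theta$, it is well known that a monotone coupling is obtained by using common weights in Sethuraman's construction [11]; see for example [12]. Together, these facts essentially give the sufficiency part of Theorem 2 when $\theta\le\eta$. To our knowledge, the first-order criterion for $\theta\ne\eta$ and the second-order criterion for $\theta>\eta$ are new on general ordered spaces.

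Our main tool is an invariance identity found by McKinlay and Borovkov [13] for the Beta distribution and by Nguyen and Volkov [14, Theorem 3.2] for Dirichlet vectors. We give a short proof of it on any Polish space, and use it to run two Dirichlet laws of different concentrations on the same stick-breaking weights. The standard comparison argument for monotone Markov kernels [15] can then be applied.

**Organization of the paper.** Section 2 fixes the notation. Section 3 treats two states, and Section 4 contains the main theorems. Section 5 is devoted to applications and Section 6 concludes. The known results that we use are stated in Appendix A, and the longer proofs are collected in Appendix B.

# 2 | NOTATIONS, DEFINITIONS AND PRELIMINARY RESULTS

Let $S$ be a non-empty Polish space with a partial order $\le$ whose graph is closed. A set $U$ is an *upper set* if $x\in U$ and $x\le y$ imply $y\in U$. Lower sets are the complements of upper sets. We write $\mathcal U$ for the family of closed upper sets and $\uparrow\!K$ for the smallest upper set containing $K$. When $K$ is compact, $\uparrow\!K$ is closed.

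Let $\mathcal P$ be the Polish space of Borel probabilities on $S$, with the weak topology. For $\mu,\nu\in\mathcal P$, write $\mu\le\nu$ if $\mu(U)\le\nu(U)$ for all $U\in\mathcal U$. Equivalent forms of this order are recalled in Fact 1 of Appendix A. For random elements $P,Q$ of $\mathcal P$, or for their laws, we write:

- $P\preccurlyeq_{\rm fsd}Q$ if $\mathbb E\Phi(P)\le\mathbb E\Phi(Q)$ for every bounded increasing Borel function $\Phi:\mathcal P\to\mathbb R$;
- $P\preccurlyeq_{\rm ssd}Q$ if this inequality holds for every bounded, increasing, concave and upper semicontinuous $\Phi$.

"Increasing" is always meant in the weak sense. When $S=\{0<1\}$, we identify $\mathcal P$ with $[0,1]$, and these are the usual first- and second-order dominance relations.

For $0<\theta<\infty$ and $p\in\mathcal P$, we write $P\sim\mathcal D(\theta,p)$ if, for each Borel partition $A_1,\dots,A_k$ of $S$, the vector $(P(A_i))_i$ is Dirichlet with parameters $(\theta p(A_i))_i$. The measure $\theta p$ is called the *parameter measure*. As in [2], we add the boundary of the family: $\mathcal D(0,p)$ is the law of $\delta_Y$ with $Y\sim p$, and $\mathcal D(\infty,p)$ is the law of the constant $p$. In all cases $\mathbb EP=p$, so $P$ is almost surely carried by $\operatorname{supp}p$.

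The marginal $P(A)$ has law $\mathcal B(\theta,p(A))$. Here $\mathcal B(\theta,m)$ denotes $\mathrm{Beta}(\theta m,\theta(1-m))$, understood as the Bernoulli law of mean $m$ if $\theta=0$, and as $\delta_m$ if $\theta=\infty$ or $m\in\{0,1\}$. Its variance is $m(1-m)/(1+\theta)$.

Consider now two laws $\mathcal D(\theta,p)$ and $\mathcal D(\eta,q)$. We call $U\in\mathcal U$ *active* if $p(U)>0$ and $q(U)<1$. For any other $U\in\mathcal U$, the inequality $P(U)\le Q(U)$ holds almost surely for a trivial reason. Our criteria are built from three conditions:

$$p(U)\le q(U)\qquad\text{for every }U\in\mathcal U,\tag{C1}$$

$$\theta p(U)\le\eta q(U)\qquad\text{for every active }U,\tag{C2}$$

$$\theta(1-p(U))\ge\eta(1-q(U))\qquad\text{for every active }U.\tag{C3}$$

Under (C1), an active set satisfies $0<p(U)\le q(U)<1$, so the product $0\times\infty$ never occurs.

**Lemma 1** *Assume (C1).*

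*(i) If (C3) holds, its inequality also holds for every Borel upper set $V$ with $p(V)>0$ and $q(V)<1$.*

*(ii) If no set is active, then $x\le y$ for all $x\in\operatorname{supp}p$ and $y\in\operatorname{supp}q$.*

**Proof.** Given in Appendix B.

# 3 | ELEMENTARY THEORY: TWO STATES

## 3.1 | What CARA utilities reveal

Consider the utility function $-e^{-\lambda x}$, which has constant absolute risk aversion (CARA). For small $\lambda$ the agent compares means. For large $\lambda$ the agent compares the weight near zero, which is governed by the first parameter of the Beta distribution.

**Lemma 2** *Let $X\sim\mathcal B(\theta,m)$ and $Y\sim\mathcal B(\eta,m')$, with $\theta,\eta\in[0,\infty]$. Suppose that $\mathbb Ee^{-\lambda X}\ge\mathbb Ee^{-\lambda Y}$ for all $\lambda>0$. Then $m\le m'$. If moreover $m>0$ and $m'<1$, then $\theta m\le\eta m'$.*

**Proof.** Given in Appendix B.

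## 3.2 | The order on the closed $MV$-dome

Following [2], let $F_{M,V}$ be the Beta distribution with mean $M$ and variance $V$, where $(M,V)$ lies in the closed dome $0\le V\le M-M^2$. For $0<M<1$, its first parameter is

$$\alpha(M,V)=\frac{M(M-M^2-V)}{V}\in[0,\infty].$$

The following is the classical criterion, with the boundary included.

**Proposition 1** *For $M,M'\in(0,1)$,*

$$F_{M,V}\preccurlyeq_{\rm ssd}F_{M',V'}\iff M\le M'\ \text{ and }\ \alpha(M,V)\le\alpha(M',V').$$

Necessity is Lemma 2. Sufficiency is the two-state case of Theorem 2 below, whose proof does not use Proposition 1.

When $M=M'$, we recover the variance order of [2]. The criterion also explains the non-comparable pair displayed there, since $\alpha(0.35,0.07)\approx0.79$ while $\alpha(0.92,0.07)\approx0.05$.

Apart from its least element $\delta_0$ and its greatest element $\delta_1$, the closed dome is therefore order-isomorphic to the product of the chains $(0,1)$ and $[0,\infty]$. In the coordinates $(M,\alpha)$, the join and the meet are

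$$(\max(M,M'),\max(\alpha,\alpha'))\qquad\text{and}\qquad(\min(M,M'),\min(\alpha,\alpha')).\tag{1}$$

The variance is recovered from $V=M^2(1-M)/(M+\alpha)$.

# 4 | ADVANCED THEORY: DIRICHLET LAWS ON AN ORDERED SPACE

The difficulty already appears with three states. Let $(X_0,X_1,X_2)$ and $(Y_0,Y_1,Y_2)$ be Dirichlet with parameters $(2,1,1)$ and $(\frac32,\frac32,\frac32)$. Then $X_1\preccurlyeq_{\rm fsd}Y_1$ and $X_2\preccurlyeq_{\rm fsd}Y_2$, and we would like one coupling in which both $X_1\le Y_1$ and $X_2\le Y_2$.

Writing the coordinates as ratios of Gamma variables does not settle the matter, because the denominator grows together with the numerators. Nor can the stick-breaking weights be shared directly, because the concentrations $4$ and $\frac92$ differ. We first remove this second obstacle.

## 4.1 | Changing the weights without changing the law

Sethuraman's construction updates a probability $z$ into $(1-T)z+T\delta_Y$, with $T\sim\mathrm{Beta}(1,\theta)$ and $Y\sim p$. This update preserves $\mathcal D(\theta,p)$. Smaller weights can be used instead, provided that the new atom is sometimes drawn from $z$ itself. For finite $S$, the next lemma is contained in [13, 14].

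**Lemma 3** *Let $0<\theta\le\eta<\infty$. Let $Z\sim\mathcal D(\theta,p)$ and $T\sim\mathrm{Beta}(1,\eta)$ be independent. Given $(Z,T)$, let $I$ have law $\pi_Z$, where*

$$\pi_z=\frac{\theta p+(\eta-\theta)z}{\eta}.\tag{2}$$

*Then $(1-T)Z+T\delta_I\sim\mathcal D(\theta,p)$.*

**Proof.** Given in Appendix B.

Both $\mathcal D(\theta,p)$ and $\mathcal D(\eta,q)$ are now invariant under updates with $\mathrm{Beta}(1,\eta)$ weights. The first update draws its atom from $\pi_z$ and the second from $q$, so it only remains to compare these two probabilities.

**Proposition 2** *Let $0<\theta\le\eta<\infty$. Suppose that $\pi_z\le q$ for every $z\in\mathcal P$ carried by $\operatorname{supp}p$. Then there exist $P\sim\mathcal D(\theta,p)$ and $Q\sim\mathcal D(\eta,q)$ with $P\le Q$ almost surely.*

**Proof.** Given in Appendix B.

## 4.2 | First-order stochastic dominance

The hypothesis of Proposition 2 looks wasteful, since it must hold for the least favorable $z$. In fact nothing is lost. On an upper set $U$, the worst case is $z(U)=1$, and the requirement becomes

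$$\theta p(U)+\eta-\theta\le\eta q(U).$$

This is (C3), a condition that the Beta marginals impose anyway.

**Theorem 1** *Let $\theta,\eta\in[0,\infty]$ and $p,q\in\mathcal P$. For $P\sim\mathcal D(\theta,p)$ and $Q\sim\mathcal D(\eta,q)$, the following are equivalent.*

*(i) $P\preccurlyeq_{\rm fsd}Q$.*

*(ii) $P$ and $Q$ can be defined on one probability space so that $P\le Q$ almost surely.*

*(iii) $P(U)\preccurlyeq_{\rm fsd}Q(U)$ for every $U\in\mathcal U$.*

*(iv) Conditions (C1), (C2) and (C3) hold.*

**Proof.** Given in Appendix B.

Statement (iii) allows a different coupling for each upper set. The theorem says that a single coupling then works for all of them.

## 4.3 | Second-order stochastic dominance

Lemma 3 also shows that lowering the concentration amounts to adding a noise. This is the measure-valued form of the theorem of Letac and Piccioni [9], and it can also be derived from Pitman's coagulation rule [16]. We include a short proof for completeness. We write $\mathbb E(P\mid R)=R$ when $\mathbb E(\int g\,dP\mid R)=\int g\,dR$ for every bounded continuous $g$.

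**Proposition 3** *If $0\le\theta\le\eta\le\infty$, there exist $P\sim\mathcal D(\theta,p)$ and $R\sim\mathcal D(\eta,p)$ such that $\mathbb E(P\mid R)=R$.*

**Proof.** Given in Appendix B.

We can now state our extension of [2, Theorem 2].

**Theorem 2** *Let $\theta,\eta\in[0,\infty]$ and $p,q\in\mathcal P$. For $P\sim\mathcal D(\theta,p)$ and $Q\sim\mathcal D(\eta,q)$, the following are equivalent.*

*(i) $P\preccurlyeq_{\rm ssd}Q$.*

*(ii) $P$, $Q$ and a third random probability $R$ can be defined on one probability space so that $\mathbb E(P\mid R)=R$ and $R\le Q$ almost surely.*

*(iii) $P(U)\preccurlyeq_{\rm ssd}Q(U)$ for every $U\in\mathcal U$.*

*(iv) $\mathbb Ee^{-\lambda P(U)}\ge\mathbb Ee^{-\lambda Q(U)}$ for every $U\in\mathcal U$ and every $\lambda>0$.*

*(v) Conditions (C1) and (C2) hold.*

*When $\theta\ge\eta$, these statements are also equivalent to $P\preccurlyeq_{\rm fsd}Q$.*

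**Proof.** Given in Appendix B.

There are thus two regimes. If the concentration does not fall, a better mean probability is enough for second-order dominance. If it falls, the mean probability of each active set must rise by a factor of at least $\theta/\eta$, and the improvement can then be realized almost surely.

Statement (iv) also extends the observation of [2] on skewness to unequal means. CARA agents are prudent, and the derivatives of their utility function alternate in sign at every order. Hence, asking for unanimity only among prudent risk-averse agents ranks no additional pair of Beta distributions.

## 4.4 | Lattice structure

On two states, the mean $p(U)$ and the first parameter $\theta p(U)$ can be chosen separately, which is why formula (1) works. On three ordered states, the same $\theta$ must serve two different upper sets. This destroys the lattice structure.

**Theorem 3** *The set $\{\mathcal D(\theta,p):\theta\in[0,\infty],\ p\in\mathcal P\}$ is a lattice for $\preccurlyeq_{\rm ssd}$ if and only if $S$ is a chain with at most two points.*

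**Proof.** Given in Appendix B.

# 5 | APPLICATIONS: PORTFOLIO CHOICES, AMBIGUITY AND ORDER STATISTICS

## 5.1 | Portfolios of several risky assets

The portfolio problem of [2] has one risky asset with a Beta return. Consider instead $d$ risky assets whose returns are coordinates of a Dirichlet vector.

**Corollary 1** *Let $(X_0,\dots,X_d)$ and $(Y_0,\dots,Y_d)$ be Dirichlet with positive parameters $(a_0,\dots,a_d)$ and $(b_0,\dots,b_d)$, whose sums are $\theta$ and $\eta$.*

*(i) $\mathbb E\varphi(X_1,\dots,X_d)\le\mathbb E\varphi(Y_1,\dots,Y_d)$ for every continuous increasing concave $\varphi$ on $\{x\in\mathbb R_+^d:\sum x_i\le1\}$ if and only if*

$$a_i\le b_i\quad\text{and}\quad a_i/\theta\le b_i/\eta,\qquad i=1,\dots,d.\tag{3}$$

*(ii) There is a coupling with $X_i\le Y_i$ for all $i=1,\dots,d$ if and only if*

$$b_i-a_i\ge\max(0,\eta-\theta),\qquad i=1,\dots,d.\tag{4}$$

**Proof.** Order $S=\{0,\dots,d\}$ by placing $0$ below the mutually incomparable points $1,\dots,d$. The order on $\mathcal P$ is then the coordinatewise order on the last $d$ masses, and the active sets are the non-empty subsets of $\{1,\dots,d\}$.

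For singletons, (C1) and (C2) read (3), while (C2) and (C3) read (4). In both cases, summing over $i$ gives the same conditions for larger sets. Finally, dividing (C2) by (C3) compares the odds of $p(U)$ and $q(U)$, so (C1) follows from these two conditions. Theorems 1 and 2 give the result. □

The example at the start of Section 4 satisfies (4), so the desired coupling exists.

Now let the final wealth be $W_0(1+r+\sum_i\gamma_i(X_i-r))$, where $W_0>0$, $r$ is the risk-free rate, $\gamma_i\ge0$ and $\sum_i\gamma_i\le1$. Under (3), replacing $X$ by $Y$ weakly improves every such portfolio for every risk-averse investor. Conversely, if all these portfolios improve for all these investors, Lemma 2 applied to the single-asset portfolios gives (3). Diversification therefore adds no condition.

## 5.2 | Smooth ambiguity aversion

In the model of Klibanoff, Marinacci and Mukerji [17], an agent who is unsure of the law $P$ of the outcome evaluates the prospect by $\mathbb E\phi(\int u\,dP)$. Concavity of $\phi$ expresses aversion to ambiguity.

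**Corollary 2** *Let $P\sim\mathcal D(\theta,p)$ and $Q\sim\mathcal D(\eta,q)$. Conditions (C1) and (C2) hold if and only if*

$$\mathbb E\,\phi\Big(\int u\,dP\Big)\le\mathbb E\,\phi\Big(\int u\,dQ\Big)$$

*for every bounded increasing upper semicontinuous $u:S\to\mathbb R$ and every increasing concave $\phi:\mathbb R\to\mathbb R$.*

**Proof.** The function $\mu\mapsto\phi(\int u\,d\mu)$ is bounded, increasing, concave and upper semicontinuous, so Theorem 2 gives the inequality. For the converse, take $u=\mathbf 1_U$ and $\phi(t)=-e^{-\lambda t}$. □

Unanimity among these agents can thus be tested on binary bets alone.

## 5.3 | Transport constraints and fractional order statistics

Theorem 1 also applies to relations that are not given as orders. Let $E$ and $F$ be compact metric spaces and let $\Gamma\subset E\times F$ be closed. For $K\subset E$, let $\Gamma(K)$ be the set of $y$ such that $(x,y)\in\Gamma$ for some $x\in K$. We say that $\mu$ *can be transported to $\nu$ along $\Gamma$* if some coupling of $\mu$ and $\nu$ is carried by $\Gamma$. For Dirichlet weights, the criterion is Hall's marriage condition with a surplus.

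**Corollary 3** *Let $a$ and $b$ be measures on $E$ and $F$ with total masses $0<\theta\le\eta<\infty$. Let $P$ and $Q$ be Dirichlet with parameter measures $a$ and $b$. They can be coupled so that $P$ can almost surely be transported to $Q$ along $\Gamma$ if and only if*

$$b(\Gamma(K))\ge a(K)+\eta-\theta\qquad\text{for every closed }K\subset E\text{ with }a(K)>0.\tag{5}$$

**Proof.** Given in Appendix B.

Let $G_\theta(s)=P([0,s])$, where the parameter measure of $P$ is Lebesgue measure on $[0,\theta]$. When $\theta=n+1$, the values $G_\theta(1),\dots,G_\theta(n)$ are distributed as the order statistics of $n$ independent uniform variables. Non-integer arguments give Stigler's fractional order statistics [18].

Adding one observation to a sample makes the old and the new order statistics interlace. The next result shows that a fraction of an observation can be added as well.

**Corollary 4** *For all real $0<\theta\le\eta$, the processes $G_\theta$ and $G_\eta$ can be coupled so that, almost surely,*

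$$G_\eta(s)\le G_\theta(s)\le G_\eta(s+\eta-\theta)\qquad\text{for all }s\in[0,\theta].$$

**Proof.** Take $E=[0,\theta]$, $F=[0,\eta]$ and $\Gamma=\{(x,y):x\le y\le x+\eta-\theta\}$. If $K$ is closed with maximum $k$, then $\Gamma(K)$ contains the disjoint sets $K$ and $(k,k+\eta-\theta]$, so (5) holds. A transport along $\Gamma$ gives $Q([0,s])\le P([0,s])\le Q([0,s+\eta-\theta])$ for all $s$. □

# 6 | CONCLUSION

The variance ranking of Beta distributions with a common mean is a special case of a general principle. Between Dirichlet laws on an ordered Polish space, first- and second-order dominance are decided one closed upper set at a time. The lattice structure, in contrast, does not extend beyond two states.

Our results take the first-order ranking as the basic order on $\mathcal P$. In the language of Section 5.2, the agents are averse to ambiguity but $u$ need not be concave. When $S\subset\mathbb R$ and $u$ is also required to be concave, (C1) and (C2) remain sufficient, and we leave open the exact criterion for that smaller class of agents.

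# A | BACKGROUND ON STOCHASTIC ORDERS AND DIRICHLET LAWS

**Fact 1** (Strassen [19]; Kamae, Krengel and O'Brien [15, Theorem 1]). For probabilities $\mu,\nu$ on a Polish space with a closed partial order, the following are equivalent:

- $\mu(U)\le\nu(U)$ for all closed upper sets $U$;
- $\int g\,d\mu\le\int g\,d\nu$ for all bounded increasing Borel $g$;
- there exist $X\sim\mu$ and $Y\sim\nu$ with $X\le Y$ almost surely.

Applying this to the reversed order shows that closed upper sets may be replaced by open upper sets. The resulting relation on $\mathcal P$ is itself a closed partial order [15, 20], so Fact 1 also applies with $\mathcal P$ in place of $S$.

**Fact 2** (Sethuraman [11]). Let $0<\theta<\infty$, and let $T_n\sim\mathrm{Beta}(1,\theta)$ and $Y_n\sim p$, $n\ge1$, be all independent. Then

$$\sum_{n\ge1}T_n\prod_{j<n}(1-T_j)\,\delta_{Y_n}\sim\mathcal D(\theta,p).$$

Consequently, for any $Z_0$ independent of these variables, the chain

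$$Z_n=(1-T_n)Z_{n-1}+T_n\delta_{Y_n}\tag{6}$$

converges in law to $\mathcal D(\theta,p)$. Indeed, reversing the order of the first $n$ pairs shows that $Z_n$ is distributed as the $n$-th partial sum of the series plus $\prod_{j\le n}(1-T_j)Z_0$, and this product tends to zero almost surely.

**Fact 3** (Ferguson [3, Theorem 1]; Sethuraman [11]). Let $0<\theta<\infty$, and let $Z\sim\mathcal D(\theta,p)$, $T\sim\mathrm{Beta}(1,\theta)$ and $Y\sim p$ be independent. Then $P=(1-T)Z+T\delta_Y$ has law $\mathcal D(\theta,p)$, and the conditional law of $Y$ given $P$ is $P$.

This is the posterior formula read backwards. Given $Y$, the measure $P$ is Dirichlet with parameter measure $\theta p+\delta_Y$, which is the posterior after one observation.

# B | TECHNICAL PROPOSITIONS AND PROOFS

**Proof of Lemma 1 —** *(i)* Choose compact sets $K_n\subset V$ with $(p+q)(V\setminus K_n)\to0$. The sets $U_n=\,\uparrow\!K_n$ belong to $\mathcal U$ and satisfy $K_n\subset U_n\subset V$. Hence $p(U_n)\to p(V)$ and $q(U_n)\to q(V)$, and $U_n$ is active for large $n$. By (C1), both limits lie in $(0,1)$. We can therefore pass to the limit in (C3), even if $\theta$ or $\eta$ is infinite.

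*(ii)* Suppose that $x\in\operatorname{supp}p$, $y\in\operatorname{supp}q$ and $x\not\le y$. As the order is closed, there are open sets $N\ni x$ and $N'\ni y$ such that $x'\not\le y'$ for all $(x',y')\in N\times N'$. Choose a compact $K\subset N$ with $p(K)>0$. The set $\uparrow\!K$ misses $N'$, and $q(N')>0$. Thus $\uparrow\!K$ is active. □

**Proof of Lemma 2 —** Differentiating at $\lambda=0$ gives $m\le m'$. Suppose that $m>0$ and $m'<1$, so that both means lie in $(0,1)$. We claim that

$$\lim_{\lambda\to\infty}\frac{-\log\mathbb Ee^{-\lambda X}}{\log\lambda}=\theta m.\tag{7}$$

If $\theta=0$, the expectation tends to $1-m>0$. If $\theta=\infty$, it equals $e^{-\lambda m}$. In both cases (7) holds.

Otherwise, put $\alpha=\theta m$ and $\beta=\theta(1-m)$. The contribution of $\{X>\frac12\}$ is at most $e^{-\lambda/2}$. On $[0,\frac12]$, the substitution $t=\lambda x$ and dominated convergence apply. Together they give

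$$\lambda^\alpha\,\mathbb Ee^{-\lambda X}\longrightarrow\frac{1}{B(\alpha,\beta)}\int_0^\infty t^{\alpha-1}e^{-t}\,dt\in(0,\infty),$$

which proves (7). Comparing (7) with the same limit for $Y$ yields $\theta m\le\eta m'$. □

**Proof of Lemma 3 —** The case $\eta=\theta$ is Fact 3, so let $\eta>\theta$. Take four independent variables: $Z'\sim\mathcal D(\theta,p)$, $Y\sim p$, and exponential variables $\sigma$ and $\tau$ with rates $\theta$ and $\eta-\theta$. Define

$$H(s)=e^{-s}Z'+(1-e^{-s})\delta_Y,\qquad s\ge0.$$

Since $1-e^{-\sigma}\sim\mathrm{Beta}(1,\theta)$, Fact 3 shows that $(H(\sigma),Y)$ has law $\mathcal D(\theta,p)(dz)\,z(dy)$. On the other hand, $(H(0),Y)$ has law $\mathcal D(\theta,p)(dz)\,p(dy)$.

Put $\rho=\min(\sigma,\tau)$, $T=1-e^{-\rho}$ and $Z=H(\sigma-\rho)$. Expanding the definitions gives

$$H(\sigma)=(1-T)Z+T\delta_Y.\tag{8}$$

The variable $\rho$ is exponential with rate $\eta$, so $T\sim\mathrm{Beta}(1,\eta)$. By lack of memory, $\sigma-\rho$ is independent of $\rho$. It equals zero with probability $\theta/\eta$, and is otherwise exponential with rate $\theta$. Hence $(Z,Y)$ is independent of $T$ and has law

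$$\mathcal D(\theta,p)(dz)\Big[\frac\theta\eta\,p(dy)+\frac{\eta-\theta}\eta\,z(dy)\Big]=\mathcal D(\theta,p)(dz)\,\pi_z(dy).$$

Thus $(Z,T,Y)$ is distributed as the triple $(Z,T,I)$ of the statement. The left side of (8) has law $\mathcal D(\theta,p)$, which concludes the proof. □

**Proof of Proposition 2 —** Let $T\sim\mathrm{Beta}(1,\eta)$. For a bounded Borel $\Phi$ on $\mathcal P$, define

$$\mathcal K\Phi(z)=\mathbb E\int_S\Phi\big((1-T)z+T\delta_y\big)\,q(dy).$$

This is the transition operator of the chain (6) with parameters $(\eta,q)$. The map $(t,z,y)\mapsto(1-t)z+t\delta_y$ is continuous, and it is increasing in $z$ and in $y$. In particular, $\mathcal K$ preserves the class of bounded increasing Borel functions.

Let $\Phi$ belong to this class, and let $Z_0\sim\mathcal D(\theta,p)$ be independent of $T$. Almost surely, $Z_0$ is carried by $\operatorname{supp}p$, so $\pi_{Z_0}\le q$. By Lemma 3 and then Fact 1,

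$$\mathbb E\Phi(Z_0)=\mathbb E\int_S\Phi\big((1-T)Z_0+T\delta_y\big)\,\pi_{Z_0}(dy)\le\mathbb E\,\mathcal K\Phi(Z_0).$$

Applying this successively to $\Phi,\mathcal K\Phi,\dots,\mathcal K^{n-1}\Phi$, we obtain $\mathbb E\Phi(Z_0)\le\mathbb E\Phi(Z_n)$, where $(Z_n)$ is the chain with operator $\mathcal K$ started from $Z_0$.

Now take $\Phi=\mathbf 1_C$, with $C$ a closed upper subset of $\mathcal P$. Fact 2 and the portmanteau theorem give

$$\mathcal D(\theta,p)(C)\le\limsup_n\mathbb P(Z_n\in C)\le\mathcal D(\eta,q)(C).$$

Fact 1, applied on $\mathcal P$, provides the coupling. □

**Proof of Theorem 1 —** It is immediate that (ii) implies (i). Taking $\Phi(\mu)=\mathbf 1\{\mu(U)\ge t\}$ shows that (i) implies (iii). Under (iii), Lemma 2 applied to $(P(U),Q(U))$ gives (C1) and (C2). Applied to $(1-Q(U),1-P(U))$, it gives (C3). It remains to prove that (iv) implies (ii).

*Degenerate cases.* If no set is active, take $P$ and $Q$ independent. By Lemma 1(ii), the product $P\otimes Q$ is almost surely carried by $\{(x,y):x\le y\}$, so $P\le Q$.

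Assume from now on that some set is active. By (C2), $\eta=0$ forces $\theta=0$, and $\theta=\infty$ forces $\eta=\infty$. By (C3), the two converse implications hold. If $\theta=\eta=\infty$, statement (ii) is just (C1). If $\theta=\eta=0$, Fact 1 gives $X\sim p$ and $Y\sim q$ with $X\le Y$, and we take $P=\delta_X$ and $Q=\delta_Y$.

*The case $0<\theta\le\eta<\infty$.* Let $z$ be carried by $\operatorname{supp}p$, and let $V$ be an open upper set. We check that $\pi_z(V)\le q(V)$.

If $p(V)=0$, the open set $V$ misses $\operatorname{supp}p$, so $\pi_z(V)=0$. If $q(V)=1$, there is nothing to prove. Otherwise, Lemma 1(i) gives

$$\eta q(V)\ge\theta p(V)+\eta-\theta\ge\theta p(V)+(\eta-\theta)z(V)=\eta\,\pi_z(V).$$

By Fact 1, $\pi_z\le q$, and Proposition 2 gives (ii).

*The case $0<\eta<\theta<\infty$.* Let $z$ be carried by $\operatorname{supp}q$, and let $W$ be an open lower set. We claim that

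$$\eta q(W)+(\theta-\eta)z(W)\le\theta p(W).\tag{9}$$

If $q(W)=0$, the left side vanishes. If $p(W)=1$, the inequality is trivial. Otherwise $S\setminus W$ is active, and (C2) for this set reads $\eta q(W)+\theta-\eta\le\theta p(W)$, which implies (9).

By (9) and Fact 1, Proposition 2 applies to the reversed order on $S$, with the roles of $(\theta,p)$ and $(\eta,q)$ exchanged. It gives a coupling in which $Q$ is below $P$ for the reversed order, that is, $P\le Q$. □

**Proof of Proposition 3 —** If $\theta=\eta$, take $R=P$. If $\eta=\infty$, take $R=p$. If $\theta=0$, draw $Y$ from $R$ and take $P=\delta_Y$. We may thus assume that $0<\theta<\eta<\infty$.

Let $P_0\sim\mathcal D(\theta,p)$, $T_n\sim\mathrm{Beta}(1,\eta)$, $Y_n\sim p$ and $\xi_n\sim\mathrm{Bernoulli}(\theta/\eta)$, $n\ge1$, be all independent. Let $\mathcal G$ be the $\sigma$-field that they generate. Define recursively

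$$P_n=(1-T_n)P_{n-1}+T_n\delta_{I_n}.$$

Here $I_n=Y_n$ if $\xi_n=1$. If $\xi_n=0$, the point $I_n$ is drawn from $P_{n-1}$, using fresh randomness independent of $\mathcal G$. By Lemma 3, every $P_n$ has law $\mathcal D(\theta,p)$.

Put $R_n=\mathbb E(P_n\mid\mathcal G)$, so that $R_0=P_0$. On $\{\xi_n=0\}$ we have $\mathbb E(\delta_{I_n}\mid\mathcal G)=R_{n-1}$. Therefore

$$R_n=\begin{cases}(1-T_n)R_{n-1}+T_n\delta_{Y_n}&\text{if }\xi_n=1,\\ R_{n-1}&\text{if }\xi_n=0.\end{cases}$$

So $R_n$ is distributed as the chain (6) with parameters $(\eta,p)$, observed at an independent binomial time that tends to infinity in probability. By Fact 2, $R_n$ converges in law to $\mathcal D(\eta,p)$.

Both marginal sequences are tight, so $(P_n,R_n)$ converges in law along a subsequence to a pair $(P,R)$ with the required marginals. For bounded continuous $g:S\to\mathbb R$ and $h:\mathcal P\to\mathbb R$, the identity

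$$\mathbb E\Big[h(R_n)\Big(\int g\,dP_n-\int g\,dR_n\Big)\Big]=0$$

passes to the limit. Hence $\mathbb E(P\mid R)=R$. □

**Lemma 4** *If $\Phi:\mathcal P\to\mathbb R$ is bounded, concave and upper semicontinuous, then $\mathbb E\Phi(P)\le\Phi(\mathbb EP)$ for every random probability $P$.*

**Proof.** Let $\bar P_n$ be the average of independent copies $P_1,\dots,P_n$ of $P$. Apply the law of large numbers to a countable convergence-determining family of bounded continuous functions. This shows that $\bar P_n\to\mathbb EP$ weakly, almost surely. Hence, almost surely,

$$\Phi(\mathbb EP)\ge\limsup_n\Phi(\bar P_n)\ge\lim_n\frac1n\sum_{i=1}^n\Phi(P_i)=\mathbb E\Phi(P).\qquad\square$$

**Proof of Theorem 2 —** Assume (ii), and let $\Phi$ be as in the definition of $\preccurlyeq_{\rm ssd}$. Lemma 4, applied to the conditional law of $P$ given $R$, gives $\mathbb E\Phi(P)\le\mathbb E\Phi(R)$. Monotonicity gives $\mathbb E\Phi(R)\le\mathbb E\Phi(Q)$. This proves (i).

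For $U\in\mathcal U$, the map $\mu\mapsto\mu(U)$ is affine, increasing and upper semicontinuous. If $u$ is continuous, increasing and concave on $[0,1]$, we may therefore take $\Phi(\mu)=u(\mu(U))$. So (i) implies (iii). The choice $u(x)=-e^{-\lambda x}$ shows that (iii) implies (iv), and Lemma 2 shows that (iv) implies (v).

Assume (v). If $\theta\ge\eta$, then (C1) implies (C3). Theorem 1 gives a coupling with $P\le Q$, and (ii) holds with $R=P$. Since first-order dominance implies second-order dominance, this also proves the last assertion of the theorem.

If $\theta<\eta$, the parameters $(\eta,p)$ and $(\eta,q)$ satisfy all three conditions, by (C1). Theorem 1 gives $R\sim\mathcal D(\eta,p)$ and $Q\sim\mathcal D(\eta,q)$ with $R\le Q$. Given $(R,Q)$, draw $P$ from its conditional law given $R$ in the coupling of Proposition 3. The resulting triple satisfies (ii). □

**Proof of Theorem 3 —** If $S$ is a single point, there is only one law. If $S$ is a two-point chain, the lattice is described by (1), together with its least and greatest elements.

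Conversely, suppose that the family is a lattice and that $S$ is not a chain with at most two points. We first show that $S$ contains a chain of three points.

For $x,y\in S$, the laws $\mathcal D(\infty,\delta_x)$ and $\mathcal D(\infty,\delta_y)$ have an upper bound $\mathcal D(\zeta,\nu)$. By (C1), $\nu$ is carried by the set of common upper bounds of $x$ and $y$, so this set is non-empty. In the same way, (C1) and Fact 1 show that $x$ and $y$ have a common lower bound. If $x$ and $y$ are incomparable, these two bounds form a three-point chain with $x$. If there is no incomparable pair, $S$ is itself a chain with at least three points.

Fix then $x<y<z$ in $S$, and put $U_1=\,\uparrow\!\{y\}$ and $U_2=\,\uparrow\!\{z\}$. Consider the following four Dirichlet laws, whose parameter measures are carried by $\{x,y,z\}$.

| Law | Parameters at $(x,y,z)$ | $p(U_1)$ | $p(U_2)$ | $\theta p(U_1)$ | $\theta p(U_2)$ |
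|---|---|---|---|---|---|
| $L_1$ | $(2,1,1)$ | $1/2$ | $1/4$ | $2$ | $1$ |
| $L_2$ | $(6,0,2)$ | $1/4$ | $1/4$ | $2$ | $2$ |
| $L'_1$ | $(4,2,2)$ | $1/2$ | $1/4$ | $4$ | $2$ |
| $L'_2$ | $(2,0,2)$ | $1/2$ | $1/2$ | $2$ | $2$ |

An upper set meets $\{x,y,z\}$ in $\emptyset$, $\{z\}$, $\{y,z\}$ or $\{x,y,z\}$. By the table and Theorem 2, $L_i\preccurlyeq_{\rm ssd}L'_j$ for all $i,j$. The join $J=\mathcal D(\zeta,\nu)$ of $L_1$ and $L_2$ must therefore satisfy

$$L_i\preccurlyeq_{\rm ssd}J\preccurlyeq_{\rm ssd}L'_j\qquad\text{for all }i,j.$$

Comparing $J$ with $L_1$ and $L'_1$, condition (C1) gives $\nu(U_1)=\frac12$ and $\nu(U_2)=\frac14$. Hence $U_1$ and $U_2$ are active in all four comparisons. Condition (C2) for $J\preccurlyeq_{\rm ssd}L'_2$ on $U_1$ gives $\zeta\le4$. The same condition for $L_2\preccurlyeq_{\rm ssd}J$ on $U_2$ gives $\zeta\ge8$. This is a contradiction. □

**Proof of Corollary 3 —** Let $S$ be the disjoint union of $E$ and $F$. Declare $x\le y$ if $x=y$ or $(x,y)\in\Gamma$. This is a closed partial order. By Fact 1, a probability on $E$ is below a probability on $F$ exactly when it can be transported to it along $\Gamma$. By Theorem 1, it suffices to show that (5) is equivalent to (C1)–(C3) for $p=a/\theta$ and $q=b/\eta$.

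The closed upper sets are the sets $U=K\cup K'$, with $K\subset E$ and $K'\subset F$ closed and $\Gamma(K)\subset K'$. For such a set, $\theta p(U)=a(K)$ and $\eta q(U)=b(K')$.

Assume (C3), and let $K$ be closed with $a(K)>0$. Take $K'=\Gamma(K)$, which is closed by compactness. If $b(K')=\eta$, then (5) follows from $a(K)\le\theta$. Otherwise $U$ is active, and (5) is (C3).

Conversely, assume (5). A set $U$ with $a(K)=0$ is not active and satisfies (C1). If $a(K)>0$, then $\eta q(U)\ge\theta p(U)+\eta-\theta$, which gives (C2) and (C3). It also gives $1-q(U)\le\frac\theta\eta(1-p(U))\le1-p(U)$, which is (C1). □
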